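# A MINIMAX INEQUALITY WITH A SECOND MOVING TEST POINT IN BANACH SPACES, WITH APPLICATIONS TO MEAN ERGODICITY, EQUILIBRIA AND FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** On a non-compact convex set $X$, Ky Fan's minimax inequality [5] needs a coercivity condition: each $y$ outside some compact set $K$ must be ruled out by a test point $x$ with $f(x,y)>0$. Fan [6] drew the test points from a fixed compact convex set $X_0$. Ding and Tan [4, Theorem 1] let the test set move with $y$, replacing $X_0$ by $\operatorname{co}(X_0\cup\{y\})$. We ask which other moving points may be added. *For which maps $T:X\to X$ does their theorem hold with the test set $\operatorname{co}(X_0\cup\{y,Ty\})$?*

The conditions of Fan and of Ding–Tan are special cases of the following condition of Chang [3] and Park [10]; see [11] for later developments.

(CP) Every finite set $N\subset X$ lies in a compact convex set $X_N\subset X$ such that each $y\in X_N\setminus K$ is ruled out by some $x\in X_N$.

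The obvious reduction of our question to (CP) would require the orbits of $T$ to be relatively compact. Much less turns out to be needed. Working with closed convex subsets of real Banach spaces, we obtain the following answers.

- A bounded linear operator $T$ on the whole space can be used if and only if $I-tT$ is invertible for $0<t<1$ and the Abel means $(1-t)(I-tT)^{-1}$ converge strongly along some sequence $t\to1$. In particular, *a power-bounded operator can be used if and only if it is mean ergodic.*
- In a uniformly smooth space, *a nonexpansive map can be used if and only if it has a fixed point.*
- A Lipschitz pseudocontraction can be used if all its approximating curves converge. The converse holds if the map is affine or the norm is uniformly Gâteaux differentiable.

The other hypotheses on $f$ are exactly those of [4]. In particular, no continuity in $x$ is assumed. All three sufficiency statements come from one minimax inequality, which applies to functions violating (CP). We finish with an equilibrium theorem and a fixed point theorem for inward and outward maps.

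**2. Preliminaries.** Throughout, $X$ is a non-empty closed convex subset of a real Banach space $E\neq\{0\}$, and topological terms refer to the norm. Given a continuous map $T:X\to X$, consider the following conditions on $f:X\times X\to\mathbb R\cup\{-\infty,+\infty\}$:

(i) every function $f(x,\cdot)$ is lower semicontinuous on the compact subsets of $X$ (equivalently, as $X$ is metric, on $X$);

(ii) $\min_{x\in A}f(x,y)\le0$ whenever $A\subset X$ is finite and $y\in\operatorname{co}(A)$;

(iii) for some non-empty compact sets $X_0,K\subset X$ with $X_0$ convex, every $y\in X\setminus K$ satisfies $f(x,y)>0$ for at least one $x\in\operatorname{co}(X_0\cup\{y,Ty\})$.

We say that $T$ has the *minimax property* if (i)–(iii) always imply that some $\hat y\in K$ satisfies $\sup_{x\in X}f(x,\hat y)\le0$. In our setting, Theorem 1 of [4] says that the identity has this property.

Call $T$ *regular* if it is Lipschitz, say with constant $L$, and for every $\tau\in(0,1)$ there is $c_\tau>0$ with
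$$\|y-z\|\le c_\tau\|y-z-t(Ty-Tz)\|\qquad(y,z\in X,\ 0\le t\le\tau).\tag{2.1}$$

LEMMA 1. *Let $T$ be regular. For $d\in X$ and $0\le t<1$, the equation $y=(1-t)d+tTy$ has a unique solution $R_td\in X$. It is continuous in $(t,d)$, and*
$$\|y-R_td\|\le c_\tau\|(1-t)d+tTy-y\|\qquad(y\in X,\ 0\le t\le\tau).\tag{2.2}$$

Proof. We use the standard continuation argument. Uniqueness and (2.2) follow from (2.1), and continuity follows from (2.2). Suppose that $R_t$ is defined on all of $X$ for some $t<\tau$. By (2.1) it has Lipschitz constant at most $(1-t)c_\tau$. If $t<t'\le\tau$ and $(t'-t)Lc_\tau<1$, then
$$y\mapsto R_t\Big(\frac{1-t'}{1-t}\,d+\frac{t'-t}{1-t}\,Ty\Big)$$
is a contraction of $X$, and its fixed point is $R_{t'}d$. Starting from $R_0=I$, we cover $[0,\tau]$ in finitely many steps. ∎

We call $t\mapsto R_td$ an *approximating curve*. Each of its cluster points as $t\to1$ is a fixed point of $T$.

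The next lemma is our substitute for a compact invariant set. As in Cousin's covering lemma, it involves a completely arbitrary gauge $\delta$. The use of many layers of small weight in its proof was suggested by quasicentral approximate units [1].

LEMMA 2. *Let $Y\subset X$ be non-empty and closed, and let positive numbers $\delta_p,\Lambda_p$ be given for each $p\in Y$. For each finite, possibly empty, set $B\subset Y$, let $\Phi(B)\subset X$ be non-empty and compact. Then there are a finite set $A\subset Y$ and continuous functions $m_p:X\to[0,1]$ $(p\in A)$, with $M=\sum_{p\in A}m_p\le1$, such that*

(a) *$m_p(y)>0$ implies $\|y-p\|<\delta_p$;*

(b) *$M=1$ on a neighbourhood in $X$ of every $y\in Y$ which satisfies*
$$\operatorname{dist}(y,\Phi(B))\le\sum_{p\in A\setminus B}\Lambda_p\,m_p(y)\,\|y-p\|\quad\text{for all }B\subset A.\tag{2.3}$$

Proof. Put $q(p)=\min(1,1/\Lambda_p)$, $\varepsilon_j=2^{-j}$ and $A_0=\emptyset$. Given a finite set $A_{j-1}\subset Y$, cover $\Phi(A_{j-1})$ by finitely many closed balls of radius $\varepsilon_j$. For each centre $z$ let
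$$Y_z=\{p\in Y:\|p-z\|\le2\varepsilon_j,\ \delta_p\ge5\varepsilon_j\}.$$
Discard $z$ if $Y_z=\emptyset$. Otherwise choose $p\in Y_z$ with $q(p)\ge\frac12\sup_{Y_z}q$. List the resulting pairs as $(z_{jl},p_{jl})$, $l=1,2,\dots$, so that $q(p_{jl})$ is non-increasing in $l$. Let $A_j$ consist of $A_{j-1}$ and the points $p_{jl}$.

Take continuous functions $\chi_{jl}:X\to[0,1]$ equal to $1$ where $\|y-z_{jl}\|\le2\varepsilon_j$ and to $0$ where $\|y-z_{jl}\|\ge3\varepsilon_j$. Set
$$\psi_{jl}=\chi_{jl}\prod_{i<l}(1-\chi_{ji}),\qquad\mu_{jl}=\tfrac1{10}\,q(p_{jl})\,\psi_{jl}.$$
Then $\sum_{l\le k}\psi_{jl}=1-\prod_{l\le k}(1-\chi_{jl})\le1$. Also, $\mu_{jl}(y)>0$ implies $\|y-p_{jl}\|<5\varepsilon_j\le\delta_{p_{jl}}$. Hence
$$\sum_l\Lambda_{p_{jl}}\,\mu_{jl}(y)\,\|y-p_{jl}\|\le\varepsilon_j/2\qquad(y\in X).\tag{2.4}$$
Moreover,
$$\sum_l\mu_{jl}(y)\ge\frac{q(y)}{20}\quad\text{if }y\in Y,\ \ \delta_y\ge5\varepsilon_j,\ \ \operatorname{dist}(y,\Phi(A_{j-1}))\le\varepsilon_j.\tag{2.5}$$
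Indeed, such a $y$ lies in some $Y_{z_{jk}}$. Thus $\sum_{l\le k}\psi_{jl}(y)=1$, while $q(p_{jl})\ge q(y)/2$ for $l\le k$.

Let $\sigma_n=\sum_{j\le n}\sum_l\mu_{jl}$. For each $n$ consider the choice
$$A=A_n,\qquad m_p=\frac1{\max(1,\sigma_n)}\sum_{j\le n}\ \sum_{l:\,p_{jl}=p}\mu_{jl}.$$
It satisfies (a), and $M=\min(1,\sigma_n)$. Suppose that (b) fails for every $n$. Then there are points $y_n\in Y$ which satisfy (2.3) for the $n$th choice and have $\sigma_n(y_n)\le1$. Taking $B=A_j$ and using (2.4), we get
$$\operatorname{dist}(y_n,\Phi(A_j))\le\sum_{i>j}\varepsilon_i/2=\varepsilon_{j+1}\qquad(0\le j\le n).$$
So $(y_n)$ is totally bounded, and a subsequence converges to some $y\in Y$ with $\operatorname{dist}(y,\Phi(A_{j-1}))\le\varepsilon_j$ for all $j\ge1$. By (2.5), $\sigma_k(y)\to\infty$. But $\sigma_k(y_n)\le\sigma_n(y_n)\le1$ for $n\ge k$, so $\sigma_k(y)\le1$ for every $k$. This is a contradiction. ∎

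**3. A minimax inequality.** Our main result is the following.

THEOREM 1. *Let $T:X\to X$ be regular. Suppose that there are a map $Q:X\to X$, numbers $t_n\in(0,1)$ tending to $1$, and a constant $C>0$ such that $R_{t_n}\to Q$ uniformly on compact sets and*
$$\|Qd-Qd'\|\le C\,\|Qd+\lambda(d-Qd)-d'\|\qquad(d,d'\in X,\ \lambda\ge1).\tag{3.1}$$
*Then $T$ has the minimax property.*

Proof. Taking $\lambda=1$ shows that $Q$ is continuous. Its values lie in the closed set $F$ of fixed points of $T$.

Let $f$ satisfy (i)–(iii), and put $G(y)=\operatorname{co}\{x\in X:f(x,y)>0\}$. By (ii), $y\notin G(y)$ for every $y$. Assume that the conclusion fails. Then finitely many of the open sets $\{y:f(x,y)>0\}$ cover $K$. Let $D$ be the convex hull of $X_0$ and the corresponding points $x$. It is compact. Fix $d_*\in D$.

For every $p\in X$ we can now choose $x_p\in\operatorname{co}(D\cup\{p,Tp\})$ and $\delta_p>0$ such that
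$$x_p\in G(y)\quad\text{whenever }y\in X,\ \|y-p\|<\delta_p.\tag{3.2}$$
Since $x_p\ne p$, we may write
$$x_p=(1-\gamma_p)p+\gamma_p\big((1-s_p)d_p+s_pTp\big)$$
with $0<\gamma_p\le1$, $0\le s_p\le1$ and $d_p\in D$. For $p\in F$ we can and do take $s_p=0$. Define
$$u_p(y)=\gamma_p^{-1}(x_p-y),\qquad v_p(y)=(1-s_p)(d_p-y)+s_p(Ty-y).$$
Then $u_p(y)-v_p(y)=s_p(Tp-Ty)+(\gamma_p^{-1}-1)(p-y)$. With $L_p=L+\gamma_p^{-1}$, this gives
$$\|u_p(y)-v_p(y)\|\le L_p\|y-p\|.\tag{3.3}$$
For a finite set $B\subset X$, let $D_B=\operatorname{co}(D\cup\{x_p:p\in B\})$.

*Step 1: test points near $F$.* Apply Lemma 2 with $Y=F$, the numbers $\delta_p$ above, $\Lambda_p=CL_p$ and $\Phi(B)=Q(D_B)$. We obtain $A$, $m_p$ and $M$. For $B\subset A$ put
$$w_B(y)=\sum_{p\in B}m_p(y)u_p(y)+\sum_{p\in A\setminus B}m_p(y)v_p(y)+(1-M(y))(d_*-y).\tag{3.4}$$
Since $s_p=0$ on $A$, we have $w_B(y)=k_B(y)(h_B(y)-y)$, where
$$k_B=1+\sum_{p\in B}(\gamma_p^{-1}-1)m_p$$
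and $h_B:X\to D_B$ is continuous. Write $h=h_A$. By (3.2), $h(y)\in G(y)$ whenever $M(y)=1$. Let
$$H(y)=\operatorname{co}(D\cup\{h(y)\}),\qquad S=\{y\in X:y\in Q(H(y))\}.$$

We claim that $M=1$ on a neighbourhood of $S$. Let $y\in S$, say $y=Qd$ with $d=\alpha h(y)+(1-\alpha)z$, $z\in D$ and $0\le\alpha\le1$. In particular $y\in F$. Fix $B\subset A$. With all functions evaluated at $y$, put
$$\beta=\alpha k_B+(1-\alpha)k_A\in[1,k_A],\qquad d'=\beta^{-1}\big(\alpha k_Bh_B+(1-\alpha)k_Az\big)\in D_B.$$
Then
$$k_A(d-y)=\alpha w_A+(1-\alpha)k_A(z-y)=\alpha(w_A-w_B)+\beta(d'-y).$$
For $\lambda=k_A/\beta\ge1$ this reads $y+\lambda(d-y)-d'=(\alpha/\beta)(w_A-w_B)$. By (3.1) and (3.3),
$$\|y-Qd'\|\le C\|w_A-w_B\|\le\sum_{p\in A\setminus B}\Lambda_pm_p(y)\|y-p\|.$$
Thus $y$ satisfies (2.3), and the claim follows.

*Step 2: the choice of $\tau$.* The map $H$ has closed graph and its values lie in the compact set $D_A$, so $S$ is closed. Choose an open set $U\supset S$ and a continuous function $\theta:X\to[0,1]$ such that $\theta=1$ on $U$ and $M=1$ wherever $\theta>0$. Then
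$$\theta(y)>0\ \Longrightarrow\ h(y)\in G(y).\tag{3.5}$$
There are $\tau\in(0,1)$ and $\eta>0$ such that, for $y\in X$,
$$\operatorname{dist}\big(y,R_\tau(H(y))\big)\le\eta\ \Longrightarrow\ y\in U.\tag{3.6}$$
Otherwise we could find $y_n\in X\setminus U$ and $z_n\in H(y_n)$ with $\|y_n-R_{t_n}z_n\|\to0$. Along a subsequence $z_n\to z\in D_A$, and hence $y_n\to Qz$. Then $z\in H(Qz)$, so that $Qz\in S\setminus U$, which is impossible.

*Step 3: the remaining test points.* Apply Lemma 2 again, now with $Y=X$ and
$$\Lambda'_p=c_\tau L_p,\qquad\delta'_p=\min(\delta_p,\eta/\Lambda'_p),\qquad\Phi'(B)=\{R_tz:0\le t\le\tau,\ z\in D_{A\cup B}\}.$$
The sets $\Phi'(B)$ are compact by Lemma 1. We obtain $A'$, $m'_p$ and $M'$. For $B\subset A'$, define $w'_B$ by (3.4) with $A',m'_p,M'$ in place of $A,m_p,M$. Put
$$b=(1-\theta)\sum_{p\in A'}s_pm'_p,\qquad a=\max(0,\,b/\tau-1),$$
$$W_B(y)=a(y)(d_*-y)+\theta(y)(h(y)-y)+(1-\theta(y))\,w'_B(y).$$
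The vector $W_B(y)$ is a non-negative combination of $Ty-y$ and of vectors $z-y$ with $z\in D_{A\cup B}$. The sum of the coefficients is
$$\kappa_B=1+a+(1-\theta)\sum_{p\in B}(\gamma_p^{-1}-1)m'_p\ \ge\ 1+a.$$
The coefficient of $Ty-y$ is $(1-\theta)\sum_{p\in A'\setminus B}s_pm'_p\le b\le\tau(1+a)$. Let $r_B$ be this coefficient divided by $\kappa_B$. Then $0\le r_B\le\tau$ and
$$W_B(y)=\kappa_B\big((1-r_B)z_B+r_BTy-y\big)\quad\text{for some }z_B=z_B(y)\in D_{A\cup B}.\tag{3.7}$$
For $B=\emptyset$ we have $r_\emptyset=b/(1+a)$ and $z_\emptyset(y)\in H(y)$.

For $B=A'$ we have $r_{A'}=0$. So $y\mapsto y+W_{A'}(y)/\kappa_{A'}(y)$ maps $X$ continuously into the compact convex set $D_{A\cup A'}$. Schauder's theorem gives a point $y$ with $W_{A'}(y)=0$. At this point (2.2), (3.7) and (3.3) yield, for every $B\subset A'$,
$$\|y-R_{r_B}z_B\|\le c_\tau\|W_B(y)-W_{A'}(y)\|\le\sum_{p\in A'\setminus B}\Lambda'_pm'_p(y)\|y-p\|\le\eta.\tag{3.8}$$
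By Lemma 2(b), $M'(y)=1$.

Suppose that $a(y)>0$. Then $r_\emptyset=\tau$, and (3.8) with $B=\emptyset$, together with (3.6), gives $y\in U$. But then $\theta(y)=1$, whence $b(y)=0$ and $a(y)=0$. So $a(y)=0$ in any case, and $W_{A'}(y)=0$ becomes
$$\theta(y)(h(y)-y)+(1-\theta(y))\sum_{p\in A'}\gamma_p^{-1}m'_p(y)(x_p-y)=0.$$
The coefficients are non-negative and not all zero. By (3.2) and (3.5) it follows that $y\in G(y)$, contrary to (ii). ∎

The map $T$ may be allowed to depend on a finite set, as in (CP).

COROLLARY 1. *Let $f$ satisfy* (i) *and* (ii), *and let $K\subset X$ be compact. Suppose that for every non-empty finite $N\subset X$ there are a closed convex set $X_N$ with $N\subset X_N\subset X$, a map $T_N:X_N\to X_N$ as in Theorem 1, and a non-empty compact convex set $C_N\subset X_N$ with the following property: each $y\in X_N\setminus K$ has $f(x,y)>0$ for some $x\in\operatorname{co}(C_N\cup\{y,T_Ny\})$. Then $\sup_{x\in X}f(x,\hat y)\le0$ for some $\hat y\in K$.*

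Proof. Apply Theorem 1 on $X_N$, with the compact set $(K\cap X_N)\cup C_N$. We get $y\in X_N$ with $f(x,y)\le0$ for all $x\in X_N$, and this forces $y\in K$. Hence the compact sets $\{y\in K:f(x,y)\le0\}$, $x\in X$, have the finite intersection property. ∎

For $X_N=C_N$ and $T_N=I$, the hypothesis is (CP). So Corollary 1 contains the Chang–Park form of the inequality on closed convex subsets of Banach spaces. The inclusion is strict.

EXAMPLE. Let $X=\ell^2$ and $T(y_0,y_1,\dots)=(0,y_0,y_1,\dots)$. The operators $R_t=(1-t)\sum_nt^nT^n$ have norm at most $1$ and tend to $0$ on each unit coordinate vector. So Theorem 1 applies with $Q=0$. The norm $|y|_0=\sup_k2^{-k}|y_k|$ satisfies $|y|_0\le\|y\|$ and $|Ty|_0=\frac12|y|_0$. Put
$$f(x,y)=\tfrac14|y|_0-\|x-Ty\|.$$
This function is continuous and concave in $x$. Also $f(y,y)\le0$, and $f(Ty,y)>0$ for $y\ne0$. Thus (i)–(iii) hold.

If $f(x,y)>0$, then $\|x\|>\|y\|-\frac14|y|_0$ and $|x|_0<\frac34|y|_0$. Hence $\pi(x)>\pi(y)$, where $\pi(y)=\|y\|-|y|_0$. Given any compact set $K$, choose $z$ with $\pi(z)>\sup_K\pi$. On any compact set containing $z$, a maximum point of $\pi$ lies outside $K$ and is ruled out by no point of that set. Therefore (CP) fails for every $K$.

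**4. Equivalent conditions.** We now show that, for several classes of maps, the hypotheses of Theorem 1 are also necessary. Consider the following property of a continuous map $T:X\to X$.

(F) Whenever $s:X\to[0,1]$ and $h:X\to X$ are continuous and $h(X)$ is relatively compact, the map $g(y)=s(y)Ty+(1-s(y))h(y)$ has a fixed point.

For nonexpansive $T$ and $\sup s<1$, such a fixed point is provided by theorems of Krasnosel'skiĭ type; compare [8]. Here $s$ may take the value $1$.

LEMMA 3. *The minimax property implies* (F). *If $T$ is regular and satisfies* (F), *and $d:[0,1)\to X$ is continuous with relatively compact range, then $R_td(t)$ has a cluster point as $t\to1$.*

Proof. Suppose that a map $g$ as in (F) has no fixed point. Put $f(x,y)=\|y-g(y)\|-\|x-g(y)\|$. This function is continuous, concave in $x$ and zero on the diagonal, so (i) and (ii) hold. Moreover $f(g(y),y)>0$ for every $y$. Hence (iii) holds with $X_0=\overline{\operatorname{co}}\,h(X)$ and any $K$, while the conclusion of the minimax property fails.

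For the second statement we push points along a ray, an idea going back to Klee [9]. Suppose that $c(t)=R_td(t)$ has no cluster point. Each $z\in X$ then has an open neighbourhood $U_z$ and a number $t_z\in(0,1)$ such that $c(t)\notin U_z$ for $t\ge t_z$. Let $(\varphi_z)$ be a locally finite partition of unity subordinate to $(U_z)$, and put $s=\sum_zt_z\varphi_z$. Then $s:X\to[0,1)$ is continuous and $s(c(t))>t$ for all $t$. By (F) with $h=d\circ s$, there is a point $y$ with $y=c(s(y))$. This gives $s(y)>s(y)$. ∎

THEOREM 2. *Let $T$ be a bounded linear operator on $E$, and let $X=E$. The following are equivalent:*

(1) *$T$ has the minimax property;*

(2) *$T$ satisfies* (F);

(3) *$I-tT$ is invertible for $0<t<1$, and $(1-t_n)(I-t_nT)^{-1}$ converges strongly for some sequence $t_n\uparrow1$.*

Proof. (3)⇒(1). The map $T$ is regular, with $R_t=(1-t)(I-tT)^{-1}$. By the uniform boundedness principle, $R_{t_n}$ converges uniformly on compact sets to a bounded operator $Q$. This operator maps $E$ into $\ker(I-T)$ and is the identity there, so $Q^2=Q$. Hence $Q$ sends $Qd+\lambda(d-Qd)-d'$ to $Qd-Qd'$, which gives (3.1). Now apply Theorem 1.

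(1)⇒(2) is contained in Lemma 3.

(2)⇒(3). Constant $s$ and $h$ show that $I-tT$ is onto for $0\le t<1$. Suppose that $t_*\in(0,1)$ is the least value for which it is not invertible. By the open mapping theorem, $(I-t_*T)^*$ is bounded below. So the operators $(I-tT)^*$ are uniformly bounded below near $t_*$. Thus $\|(I-tT)^{-1}\|$ stays bounded as $t\uparrow t_*$, and a Neumann series inverts $I-t_*T$, a contradiction. Hence $I-tT$ is invertible for all $t\in[0,1)$, and $T$ is regular.

We have
$$t(I-T)R_t=tR_t(I-T)=(1-t)(I-R_t).\tag{4.1}$$
For $d\in E$, Lemma 3 gives a cluster point $p\in\ker(I-T)$ of $R_td$. By (4.1), $d-p\in\overline{(I-T)E}$. Therefore
$$E=\ker(I-T)+\overline{(I-T)E}.\tag{4.2}$$

We next show that $\|R_t\|$ does not tend to infinity as $t\to1$. Assume that it does, and put $V_t=R_t/\|R_t\|$. Choose $0=a_0<a_1<\cdots\to1$ such that $\|V_t-V_{a_k}\|\le\frac1{10}$ on $[a_k,a_{k+1}]$. Choose unit vectors $e_k$ with $\|V_{a_k}e_k\|\ge\frac9{10}$. The vectors $u=V_{a_k}e_k$ and $v=V_{a_k}e_{k+1}$ have norm at least $\frac45$. By changing the signs of $e_1,e_2,\dots$ successively, we may assume for each $k$ that some norming functional of $u$ is non-negative at $v$. For $w=(1-\lambda)u+\lambda v$ with $0\le\lambda\le1$, we then have
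$$(1-\lambda)\|u\|\le\|w\|,\qquad\lambda\|v\|\le\|w\|+(1-\lambda)\|u\|\le2\|w\|.$$
So $\|w\|\ge\frac4{15}$. Let $e(t)$ be the piecewise affine path with $e(a_k)=e_k$. Then $\|V_te(t)\|\ge\frac4{15}-\frac1{10}=\frac16$. The continuous path $d(t)=\|R_t\|^{-1/2}e(t)$ tends to $0$, whereas $\|R_td(t)\|\to\infty$. This contradicts Lemma 3.

Hence $\sup_n\|R_{t_n}\|<\infty$ for some $t_n\uparrow1$. These operators equal $I$ on $\ker(I-T)$, and by (4.1) they tend to $0$ on $(I-T)E$. By (4.2) they converge strongly. ∎

Theorem 2 places no restriction on the size of $T$. For example, $-10I$ has the minimax property although all its non-zero orbits are unbounded.

Recall that $T$ is *mean ergodic* if the averages $n^{-1}\sum_{k<n}T^k$ converge strongly.

COROLLARY 2. *A power-bounded linear operator on $E$ has the minimax property if and only if it is mean ergodic. A Banach space with a Schauder basis is reflexive if and only if all its power-bounded operators have the minimax property.*

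Proof. For a power-bounded operator, $R_t=(1-t)\sum_nt^nT^n$ exists and is uniformly bounded. The preceding proof then shows that (3) is equivalent to (4.2), the classical criterion for mean ergodicity of a power-bounded operator. For the second assertion, Fonf, Lin and Wojtaszczyk [7] proved that a Banach space with a basis is reflexive exactly when all its power-bounded operators are mean ergodic. ∎

We turn to nonlinear maps. Write $\Delta=I-T$. The map $T$ is a *pseudocontraction* if
$$\|y-z\|\le\|y-z+\rho(\Delta y-\Delta z)\|\qquad(y,z\in X,\ \rho>0).\tag{4.3}$$
Every nonexpansive map is a pseudocontraction. For $t=\mu/(1+\mu)$ we have $I-tT=(1-t)(I+\mu\Delta)$. Hence a Lipschitz pseudocontraction is regular. The maps $J_\mu=R_{\mu/(1+\mu)}$ are nonexpansive, and $y=J_\mu d$ is the unique solution in $X$ of $y+\mu\Delta y=d$.

THEOREM 3. *Let $T:X\to X$ be a Lipschitz pseudocontraction, and consider the conditions:*

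(1) *$T$ has the minimax property;*

(2) *$T$ satisfies* (F);

(3) *$\lim_{t\to1}R_td$ exists for every $d\in X$.*

*Then* (3)⇒(1)⇒(2). *If $T$ is affine, or the norm of $E$ is uniformly Gâteaux differentiable, then the three conditions are equivalent.*

Proof. Assume (3), and call the limit $Qd$. The convergence is uniform on compact sets because the maps $R_t$ are nonexpansive. By (4.3) with $\rho=\lambda\mu$,
$$\|J_\mu d-J_{\lambda\mu}d'\|\le\|J_\mu d+\lambda(d-J_\mu d)-d'\|.$$
Letting $\mu\to\infty$ gives (3.1) with $C=1$, so (1) follows from Theorem 1. Lemma 3 gives (1)⇒(2).

Assume (2), and fix $d\in X$. By Lemma 3, $y_\mu=J_\mu d$ has a cluster point $p$ as $\mu\to\infty$. We have $\Delta p=0$ and $J_\mu p=p$. It remains to show that $y_\mu\to p$.

*Case 1: $T$ is affine.* For $\mu\ge\nu>0$,
$$y_\mu=\frac\nu\mu\,y_\nu+\Big(1-\frac\nu\mu\Big)J_\mu y_\nu,$$
because the affine map $I+\mu\Delta$ sends the right-hand side to $y_\nu+\nu\Delta y_\nu=d$. Hence $\|y_\mu-p\|\le\|y_\nu-p\|$, and so $y_\mu\to p$.

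*Case 2: the norm is uniformly Gâteaux differentiable.* The argument is a variant of the usual one for resolvents; compare [12]. Put $x_\mu=y_\mu-p$ and $e=d-p$. Then $\|x_\mu\|\le\|e\|$ and $\mu\Delta y_\mu=e-x_\mu$, so $\Delta y_\mu\to0$. Fix $\lambda>0$. Applying (4.3) to $y_\mu$ and $p$, with $\rho=\lambda\mu/(1+\lambda)$, gives
$$(1+\lambda)\|x_\mu\|\le\|x_\mu+\lambda e\|.$$
Applying it to $y_\mu$ and $y_\nu$, with $\rho=\lambda\nu$, gives
$$\|x_\mu\|\le\|x_\mu-\lambda e\|+\lambda\nu\|\Delta y_\mu\|+(2+\lambda)\|x_\nu\|.$$
Since $\inf_\nu\|x_\nu\|=0$, these inequalities imply that
$$\|x_\mu\|\le\frac{\|x_\mu+\lambda e\|+\|x_\mu-\lambda e\|-2\|x_\mu\|}{\lambda}+o(1)\qquad(\mu\to\infty).$$
Given $\varepsilon>0$, uniform Gâteaux differentiability provides $\lambda$ for which the quotient is at most $\varepsilon/2$ whenever $\|x_\mu\|\ge\varepsilon$. Thus $\|x_\mu\|<\varepsilon$ for all large $\mu$. ∎

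COROLLARY 3. *Let $E$ be uniformly smooth. A nonexpansive map $T:X\to X$ has the minimax property if and only if it has a fixed point.*

Proof. Necessity follows from (F) with $s=1$. Conversely, Reich [12] proved that in a uniformly smooth space every approximating curve of a nonexpansive self-map of a closed convex set converges in norm, provided that the map has a fixed point. (The Hilbert space case is due to Browder [2].) So Theorem 3 applies. ∎

COROLLARY 4. *Let $X$ be the set of probability vectors in $\ell^1$, let $P$ be an irreducible stochastic matrix, and put $Ty=yP$. Then $T$ has the minimax property if and only if $P$ is positive recurrent.*

Proof. If $T$ has the minimax property, then (F) yields a stationary distribution, so $P$ is positive recurrent. Conversely, let $P$ be positive recurrent. By the ergodic theorem for Markov chains, the Cesàro means of $dP^n$ converge coordinatewise to the stationary distribution. So do the Abel means $R_td$. All these vectors are probability vectors, so the convergence holds in norm. Since $T$ is nonexpansive, Theorem 3 applies. ∎

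**5. Application to one-person games.** A set-valued map $A$ on $X$ has *open fibres* if each set $A^{-1}(x)=\{y\in X:x\in A(y)\}$ is open in $X$. In this section and the next, $T$ may be any map with the minimax property, for instance one supplied by Theorems 1–3.

THEOREM 4. *Let $T:X\to X$ have the minimax property, and let $A,B,P$ be set-valued maps from $X$ to $X$. Suppose that*

(a) *$A$ and $P$ have open fibres;*

(b) *$y\notin\operatorname{co}P(y)$ and $\emptyset\ne\operatorname{co}A(y)\subset B(y)$ for all $y\in X$;*

(c) *the set $Z=\{y\in X:y\in\overline{B(y)}\}$ is closed;*

(d) *for some non-empty compact sets $X_0,K\subset X$ with $X_0$ convex, the sets $\operatorname{co}(X_0\cup\{y,Ty\})$ and $\operatorname{co}(A(y)\cap P(y))$ meet whenever $y\in X\setminus K$.*

*Then some $\hat y\in K$ satisfies $\hat y\in\overline{B(\hat y)}$ and $A(\hat y)\cap P(\hat y)=\emptyset$.*

Proof. As in [4], let $G(y)$ be $A(y)\cap P(y)$ on $Z$ and $A(y)$ off $Z$. The fibres
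$$G^{-1}(x)=A^{-1}(x)\cap\big(P^{-1}(x)\cup(X\setminus Z)\big)$$
are open. The fibres of $\operatorname{co}G$ are unions of finite intersections of these sets, so they are open too. By (b), $y\notin\operatorname{co}G(y)$ for all $y$. Let $f(x,y)=1$ if $x\in\operatorname{co}G(y)$, and $f(x,y)=0$ otherwise. Then (i)–(iii) hold, so $G(\hat y)=\emptyset$ for some $\hat y\in K$. Since $A(\hat y)\ne\emptyset$, we have $\hat y\in Z$. ∎

Condition (c) holds when $y\mapsto\overline{B(y)}$ is upper semicontinuous. So for closed convex subsets of Banach spaces, the case $T=I$ contains Theorem 4 of [4].

**6. A fixed point theorem.** For $Z\subset E$ and $y\in E$, let $I_Z(y)$ be the closure of $y+\bigcup_{\lambda>0}\lambda(Z-y)$. Let $O_Z(y)=2y-I_Z(y)$.

THEOREM 5. *Let $T:X\to X$ have the minimax property. Let $G$ be an upper semicontinuous map from $X$ to the non-empty closed convex subsets of $E$. Let $X_0,K\subset X$ be non-empty and compact, with $X_0$ convex, and put $Z(y)=\operatorname{co}(X_0\cup\{Ty\})$. Suppose that*

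(a) *$G(y)$ meets $I_X(y)$ for $y\in K$;*

(b) *$G(y)$ meets $I_{Z(y)}(y)$ for $y\in X\setminus K$.*

*Then $G$ has a fixed point. The same is true with $O$ in place of $I$ in both conditions.*

Proof. We use the separation argument of Fan [5]. Suppose that $G$ has no fixed point. For each $p\in X$ choose $\varphi_p\in E^*$ with $\inf_{u\in G(p)}\varphi_p(u-p)>0$. By upper semicontinuity, $\varphi_p(u-y)>0$ for all $y$ near $p$ and all $u\in G(y)$. A partition of unity gives a continuous map $\varphi:X\to E^*$ with $\varphi(y)(u-y)>0$ for all $y\in X$ and $u\in G(y)$.

The function $f(x,y)=\varphi(y)(x-y)$ satisfies (i) and (ii). If $Z\subset X$ and $G(y)$ meets $I_Z(y)$, then $f(x,y)>0$ for some $x\in Z$. Hence (b) gives (iii), while (a) rules out every $\hat y\in K$. This contradicts the minimax property.

For the outward statement, replace $G(y)$ by $2y-G(y)$. ∎

For closed convex subsets of Banach spaces, the case $T=I$ contains Corollary 3 of [4]. Every map $g$ in (F) satisfies (a) and (b), with $X_0=\overline{\operatorname{co}}\,h(X)$. Consequently, among bounded linear operators on $X=E$, the assertion of Theorem 5 holds exactly for those described in Theorem 2(3).
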